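# The Optimal Depth of In-context Stochastic Gradient Descent in Hybrid Mamba-2 and Linear Self-Attention Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrids that alternate Mamba-2 (SSD) layers with linear self-attention (LSA) have been proposed as in-context implementations of stochastic gradient descent (SGD), with one approximate step per layer. We determine how many layers are needed. On a prompt of $n$ examples in dimension $d$, padded to width $O(d+\log n)$, a single-head hybrid computes $T$ steps of cyclic SGD **exactly** in $T/n+O(\log 2n)$ layers. We prove a matching lower bound at every width, which also applies to approximation with arbitrarily small error. The optimal depth is therefore $\Theta(T/n+\log 2T)$ whenever $T\le n\min\{n,d\}$: the first pass over the data costs logarithmically many layers, and each further pass costs a constant number. Inserting $O(d\log T)$ blank tokens before the query removes the cost per pass and makes the optimal depth $\Theta(\log 2T)$.

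## 1 INTRODUCTION

A sequence model learns in context when it predicts from the examples in its prompt while its weights stay fixed. For linear regression, one account of in-context learning (ICL) is that successive layers carry out successive steps of an optimizer (Von Oswald et al., 2023; Ahn et al., 2023). The paper *In-context Stochastic Gradient Descent with Hybrid Mamba-2 and Linear Self-Attention* (Anonymous, n.d.) extends this account to hybrid models. Its main result, Theorem 5.1 there, states that $T$ hybrid layers approximate $T$ steps of cyclic SGD.

That result leaves open whether the error can be removed and whether each step needs its own layer. Full-batch gradient descent applies one matrix repeatedly, so it can be accelerated by squaring. SGD multiplies matrices that do not commute, and in a causal model only the last two tokens see all of them. In addition, the SSD layer of this architecture has no value matrix, so it disturbs the features whenever it updates the labels.

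In section 4, we show that a constant number of hybrid layers can apply gated attention to chosen coordinates and restore all others exactly. In section 5, we use this block to run SGD and prove that the resulting depth is optimal.

Our contributions are as follows.

- **Exact SGD in far fewer layers.** A hybrid with gates in $\{0,1\}$ computes $T$ steps in $T/n+O(\log 2n)$ layers (theorem 5.1). For one pass, the depth falls from $n$ to $O(\log n)$.
- **A matching lower bound.** Each pass costs $\Omega(1)$ layers, for up to $\min\{n,d\}$ passes, whatever the width, weights and causal masks (theorem 5.2). This bound can be exponentially larger than the usual one from polynomial degree.
- **An exponential gain from blank tokens.** For $d=n$ and $T=n^2$, they lower the optimal depth from $\Theta(n)$ to $\Theta(\log n)$ (theorem 5.4).

We keep the layer definitions of Anonymous (n.d.). Our constructions use one resource that theirs does not: fixed, data-independent rows appended to the prompt. The lower bounds hold with or without these rows.

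## 2 RELATED WORK

**Transformer and ICL.** Akyürek et al. (2023) implement one single-example gradient step with constant depth and width $O(d)$. Ding et al. (2024) show that a causal LSA construction converges to online gradient descent as its depth grows. With unmasked attention, Vladymyrov et al. (2024) solve least squares in depth logarithmic in the condition number. Polynomial degree is an established tool for studying the depth of attention (Levine et al., 2020; Gatmiry et al., 2024), and our logarithmic lower bound is of this kind. Roy & Karmakar (2026) give a logarithmic-depth construction and lower bound for a different iteration, arising in causal structure learning. Blank tokens were studied by Goyal et al. (2024) and Pfau et al. (2024), and London & Kanade (2025) prove that they add power at constant precision.

**SSM and ICL.** The closest work is Anonymous (n.d.), from which we take the idea of using LSA to cancel the side effects of SSD. Sushma et al. (2024) and Li et al. (2025) obtain one gradient step, possibly weighted, per recurrent layer. Jiang et al. (2025) relate trained Mamba to a variant of online gradient descent. Heo et al. (2026) simulate word problems with SSMs of logarithmic depth, with a bound on the state dimension that is exponential in the length. The lower bounds of Zubić et al. (2026) trade depth against state size and precision, whereas ours restrict neither. We know of no earlier lower bound that is linear in the number of SGD passes at unlimited width.

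**Algebraic tools.** We store products of rank-one updates in the WY form of Bischof & Van Loan (1987), which Yang et al. (2024) applied to the delta rule. We merge these products along the prefix tree of Sklansky (1960). Liu et al. (2023) use prefix computations in a similar way to build shallow Transformers. Our main lower bound adapts the singular-locus method of Kumar (2019); see also Gesmundo et al. (2022). The new steps are to apply it to the cubic Taylor term of a causal network and to find a nonsingular cubic inside SGD.

## 3 PRELIMINARIES

The hidden state is a matrix $Z=[z_1\ \cdots\ z_N]\in\mathbb R^{D\times N}$, and $D$ is its width. Unless blank tokens are present, $N=n+1$. Standard basis vectors are written $e_i$.

### 3.1 IN-CONTEXT LEARNING

Given examples $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ and a query $x_q$, the input is

$$
Z=\begin{bmatrix}x_1&\cdots&x_n&x_q\\ y_1&\cdots&y_n&0\\ \gamma_1&\cdots&\gamma_n&\gamma_N\end{bmatrix}.
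$$

The padding vectors $\gamma_i$ belong to the model and do not depend on the data. The prediction is entry $(d+1,N)$ of the final state.

Cyclic SGD with step size $\eta>0$ starts at $w_0=0$ and sets

$$
w_t=w_{t-1}-\eta\,(\langle w_{t-1},x_i\rangle-y_i)\,x_i,\qquad i\in[n],\quad i\equiv t \pmod n .
$$

For $T\ge1$, the target is $F_T=\langle w_T,x_q\rangle$. We write $T=En+\rho$ with $0\le\rho<n$, so $E$ counts the complete passes.

Our constructions are exact on all real prompts. Our lower bounds use only the set $\Omega$ of prompts with $y_i=\langle w^*,x_i\rangle$ and $\|w^*\|,\|x_i\|,\|x_q\|\le1$.

### 3.2 LINEAR SELF ATTENTION

We absorb the customary factor $1/n$ into the weights.

> **Definition 3.1** (LSA). An LSA layer with weights $P,Q\in\mathbb R^{D\times D}$ performs, simultaneously for all $i$,
> $$z_i\leftarrow z_i+\sum_{j\le i}(z_j^\top Qz_i)\,Pz_j .$$

We call $z_j^\top Qz_i$ the *score* from source $j$ to target $i$.

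### 3.3 MAMBA-2

> **Definition 3.2** (SSD). An SSD layer with weight $S\in\mathbb R^{D\times D}$ and gate parameters $a_2,\dots,a_N$ performs
> $$z_i\leftarrow z_i+\sum_{j\le i}a_{j+1}\cdots a_i\,(z_j^\top Sz_i)\,z_j .$$

Gates in $\{0,1\}$ cut $[N]$ into intervals, and tokens then interact only within an interval. Every partition into intervals arises this way.

A *hybrid layer* is an SSD layer followed by an LSA layer. Either part can be switched off by setting its weights to zero. Parameters may depend on $n,d,T,\eta$, but never on the prompt.

> **Definition 3.3** (Optimal depth). $L^*(n,d,T,\eta)$ is the least $L$ such that, for every $\epsilon>0$, some $L$-layer hybrid of some width approximates $F_T$ within $\epsilon$ on $\Omega$.

## 4 A HYBRID BLOCK PERFORMS GATED ATTENTION

SSD can restrict attention to intervals but acts on all rows alike. LSA can select rows but has no gates. We first combine the two abilities without error.

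> **Theorem 4.1** (Exact gated attention). *Let $X\in\mathbb R^{p_0\times N}$ be a block of data rows, with columns $X_i$, and let $\mathcal B$ be a family of subsets of $[N]$. There are $O(p_0+|\mathcal B|)$ fixed auxiliary rows with the following property. For any disjoint $A,B\in\mathcal B$, any partition of $[N]$ into intervals and any $P,Q\in\mathbb R^{p_0\times p_0}$, some block of 29 hybrid layers with gates in $\{0,1\}$ performs*
> $$X_i\leftarrow X_i+\sum_{j\in A,\ j<i,\ j\sim i}(X_j^\top QX_i)\,PX_j\qquad(i\in B),\tag{1}$$
> *where $j\sim i$ means that $j$ and $i$ lie in the same interval. All other entries, including the auxiliary rows, end unchanged.*

*Proof sketch.* We first need to add one row to another at selected positions. Let $J$ be the prefix-sum matrix, $K=\operatorname{diag}(1,2,\dots)J$, and $R$ the shift by one position. Then

$$J-(KR-RK)=I.\tag{2}$$

LSA can apply $J$ or $K$ to selected rows. Conjugating it by SSD layers that mix neighbouring tokens produces the commutator. Using this operation, we back up the target tokens, run one SSD layer, and recover its increment by subtraction. We then keep only the part selected by $P$. The full proof is in section A. $\square$

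**Remark 4.1.** Since the auxiliary rows are restored, the block can be used repeatedly. Every mask is a product of gates, as Definition 3.2 requires. The proof in Anonymous (n.d.) instead prescribes individual mask entries.

## 5 HYBRID MAMBA PERFORMS SGD AT OPTIMAL DEPTH

### 5.1 THE HYBRID CONSTRUCTION

> **Theorem 5.1** (Hybrid model performs exact SGD). *For all $n,d,T\ge1$ and $\eta>0$, there is a hybrid of width $O(d+\log n)$, with gates in $\{0,1\}$ and at most*
> $$\lfloor T/n\rfloor+29\lceil\log_2\min\{n,T\}\rceil+47$$
> *layers, whose prediction equals $F_T$ on every prompt.*

*Proof sketch.* In homogeneous coordinates, step $i$ is a rank-one update $M_i$ of the identity. The product over an interval has the form $I-\sum_ju_jk_j^\top$, with one pair $(u_j,k_j)$ stored at each token of the interval. One use of theorem 4.1 merges adjacent intervals in pairs. After logarithmically many rounds, the prompt stores the operator of a whole pass. Each further LSA layer applies that operator to the query. $\square$

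### 5.2 A MATCHING LOWER BOUND

The lower bound covers a larger class. An *$H$-head causal network of depth $L$* consists of $2L$ sublayers of the form

$$z_i\leftarrow z_i+\sum_{c=1}^H\sum_{j\le i}\mu^c_{ij}\,(z_j^\top Q_cz_i)\,P_cz_j,\tag{3}$$

each with its own real weights and arbitrary fixed masks $\mu^c$. Width and padding are unrestricted. Hybrids are examples with $H=1$.

> **Theorem 5.2** (Each pass costs depth). *Let $r=\min\{E-1,\,d-1,\,n-2\}$. There is $\epsilon_0=\epsilon_0(n,d,T,\eta)>0$ such that every $H$-head causal network of depth $L$ that approximates $F_T$ on $\Omega$ with uniform error below $\epsilon_0$ satisfies*
> $$L\ \ge\ \max\Big\{\log_9(2T),\ \frac{r}{24H}\Big\}.$$
> *If $\eta\le1$ and $\eta T\ge4$, then error at most $1/4$ already forces $L\ge\log_9(\sqrt{\eta T}/12)$.*

*Proof sketch.* The logarithmic bounds follow from degree. For the other bound, we vary only the last example. Earlier tokens cannot see it, so their effect on the last two tokens is linear. All nonlinearity then passes through three scores per head and sublayer. If there are few scores, the cubic Taylor term of the prediction has a nonzero complex critical point. For a suitable prompt, the cubic term of SGD has none. $\square$

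> **Corollary 5.3** (Optimal depth). *For $1\le T\le n\min\{n,d\}$ and every $\eta>0$,*
> $$L^*(n,d,T,\eta)=\Theta(T/n+\log 2T),$$
> *with absolute constants.*

*Proof.* Theorem 5.1 gives the upper bound. In this range $r\ge E-2>T/n-3$. Theorem 5.2 gives $L^*\ge\log_9(2T)$, so $L^*\ge1$. It also gives $T/n\le24L^*+3\le27L^*$. $\square$

**Remark 5.1.** The cost per pass persists with input-dependent gates. If a hybrid has gates $a_i=\phi(\ell(z_i))$, with $\phi$ smooth and $\ell$ affine, then computing $F_T$ exactly on $\Omega$ requires $L\ge r/32$. This is also proved in section A.

### 5.3 BLANK TOKENS

A blank token has zeros in its first $d+1$ rows and carries only padding.

> **Theorem 5.4** (Blank tokens remove the cost per pass). *Let $T\ge n$, and insert $(d+1)(\lfloor\log_2E\rfloor+1)$ blank tokens before the query. Then a hybrid of width $O(d+\log T)$ and depth $O(\log 2T)$ computes $F_T$ exactly. With any number of blank tokens, arbitrarily accurate approximation on $\Omega$ requires depth at least $\log_9(2T)$.*

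The blank tokens see all the examples, so they can hold the operator of a pass and square it repeatedly. Section A gives the details.

**Discussion.** Take $d=n$ and $T=n^2$. One step per layer gives depth $n^2$, and degree counting gives only a lower bound of order $\log n$. The optimum is $\Theta(n)$ without blank tokens and $\Theta(\log n)$ with them.

Theorem 5.2 of Anonymous (n.d.) places arbitrarily many mini-batch steps in one layer. This does not conflict with our bounds, because the weight matrix in its proof is computed from the examples in the prompt.

## 6 CONCLUSION

For up to $\min\{n,d\}$ passes, hybrids of SSD and LSA need $\Theta(T/n+\log 2T)$ layers for $T$ steps of cyclic SGD, and they attain this depth exactly at width $O(d+\log n)$.

These are statements about representation in real arithmetic, for models without feedforward blocks. They do not address training. We have not determined the optimal depth for more passes without blank tokens, or at the unpadded width $d+1$. The threshold $\epsilon_0$ is not explicit, so whether the cost per pass survives at constant error also remains open.

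## REFERENCES

- Ahn, Cheng, Daneshmand, Sra (2023). Transformers learn to implement preconditioned gradient descent for in-context learning. arXiv:2306.00297.
- Akyürek, Schuurmans, Andreas, Ma, Zhou (2023). What learning algorithm is in-context learning? arXiv:2211.15661.
- Anonymous (n.d.). In-context stochastic gradient descent with hybrid Mamba-2 and linear self-attention. Manuscript.
- Bischof, Van Loan (1987). The WY representation for products of Householder matrices. *SIAM J. Sci. Stat. Comput.*
- Ding, Levinboim, Wu, Goodman, Soricut (2024). CausalLM is not optimal for in-context learning. arXiv:2308.06912.
- Gatmiry, Saunshi, Reddi, Jegelka, Kumar (2024). On the role of depth and looping for in-context learning with task diversity. arXiv:2410.21698.
- Gelfand, Kapranov, Zelevinsky (1994). *Discriminants, Resultants, and Multidimensional Determinants.*
- Gesmundo, Ghosal, Ikenmeyer, Lysikov (2022). Degree-restricted strength decompositions and algebraic branching programs. arXiv:2205.02149.
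- Goyal et al. (2024). Think before you speak: Training language models with pause tokens. arXiv:2310.02226.
- Heo, Ngotiaoco, Irie, Gershman, Sabatini (2026). Why depth matters in parallelizable sequence models. arXiv:2603.05573.
- Jiang et al. (2025). Trained Mamba emulates online gradient descent in in-context linear regression. arXiv:2509.23779.
- Kumar (2019). A quadratic lower bound for homogeneous algebraic branching programs. *Computational Complexity.*
- Levine, Wies, Sharir, Bata, Shashua (2020). The depth-to-width interplay in self-attention. arXiv:2006.12467.
- Li, Tarzanagh, Rawat, Fazel, Oymak (2025). Gating is weighting. arXiv:2504.04308.
- Liu, Ash, Goel, Krishnamurthy, Zhang (2023). Transformers learn shortcuts to automata. *ICLR.*
- London, Kanade (2025). Pause tokens strictly increase the expressivity of constant-depth Transformers. arXiv:2505.21024.
- Pfau, Merrill, Bowman (2024). Let's think dot by dot. arXiv:2404.15758.
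- Roy, Karmakar (2026). Executing causal structure learning with linear-attention Transformers. arXiv:2610.10395.
- Sklansky (1960). Conditional-sum addition logic. *IRE Trans. Electronic Computers.*
- Sushma et al. (2024). Learning in the recurrent state: Gradient descent with linear recurrent networks. arXiv:2410.11687.
- Vladymyrov, von Oswald, Sandler, Ge (2024). Linear Transformers are versatile in-context learners. arXiv:2402.14180.
- Von Oswald et al. (2023). Transformers learn in-context by gradient descent. arXiv:2212.07677.
- Yang, Wang, Zhang, Shen, Kim (2024). Parallelizing linear Transformers with the delta rule over sequence length. *NeurIPS.*
- Zubić, Li, Wang, Scaramuzza (2026). On the expressive power and limitations of multi-layer SSMs. arXiv:2604.14501.

## A APPENDIX

### A.1 PROOF OF THEOREM 4.1

For a block of rows $U$, we write $U_i$ for its column at position $i$.

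**Lemma A.1** (Masked addition). *For each $B\subseteq[N]$ there are 15 fixed control rows, vanishing outside $B$, with the following property. Let $U,V$ be disjoint blocks of other rows, and let $M$ be a matrix. Six hybrid layers with gates in $\{0,1\}$ perform $V_i\leftarrow V_i+MU_i$ for $i\in B$, and leave every other entry unchanged.*

*Proof.* Write $B=\{b_1<\dots<b_m\}$; the empty case is trivial. Every score below is bilinear in the control rows, so tokens outside $B$ neither send nor receive. We may therefore identify each row with its restriction to $B$, a column vector in $\mathbb R^m$.

For $\pi\in\{0,1\}$, let $o_\pi$ be the indicator vector of the indices congruent to $\pi$ modulo 2. Put

$$c=(1,\dots,m)^\top,\qquad R_\pi=\sum_{j<m,\ j\equiv\pi\ (2)}e_{j+1}e_j^\top,\qquad J_{ij}=\mathbf 1[j\le i],\qquad K_{ij}=i\,\mathbf 1[j\le i].$$

Then $R_\pi^2=0$. For $R=R_0+R_1$ we have $(KR)_{ij}=i\,\mathbf 1[j<i]$ and $(RK)_{ij}=(i-1)\mathbf 1[j<i]$, which proves (2).

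The control rows are $G^{-1}o_0$, $G^{-1}o_1$ and $G^{-1}c$ for the five matrices $G\in\{I,\,I\pm R_0,\,I\pm R_1\}$. Whenever the control rows have been multiplied by one of these matrices, three of them equal $o_0,o_1,c$. Two operations are then available.

- **SSD can multiply every row by $I+tR_\pi$.** Choose the gates so that $b_j$ and $b_{j+1}$ share an interval exactly when $j\equiv\pi$. Use the score $t\,o_\pi(j)\,o_{1-\pi}(i)$, which vanishes on the diagonal.
- **LSA can add to $V$ any multiple of $J$ or $K$ applied to the rows of $MU$.** With $\mathbf 1=o_0+o_1$, use the score $\mathbf 1(j)\mathbf 1(i)$ or $\mathbf 1(j)c(i)$. Let the value matrix send the desired multiple of $MU_j$ to $V$.

Run the following six layers. Here $G_\ell$ is the product of the SSD multipliers up to layer $\ell$, and $K_\ell$ is the matrix used by its LSA.

| $\ell$ | SSD multiplier | $G_\ell$ | $K_\ell$ |
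|---|---|---|---|
| 1 | $I+R_0$ | $I+R_0$ | $-K/2$ |
| 2 | $I-2R_0$ | $I-R_0$ | $K/2$ |
| 3 | $I+R_0$ | $I$ | $0$ |
| 4 | $I+R_1$ | $I+R_1$ | $-K/2$ |
| 5 | $I-2R_1$ | $I-R_1$ | $K/2$ |
| 6 | $I+R_1$ | $I$ | $J$ |

Since $G_6=I$, all rows outside $V$ return to their initial values. Let $f$ be a row of the initial $MU$. Layer $\ell$ adds $K_\ell G_\ell f$ to the corresponding row of $V$, and later layers multiply this increment by $G_\ell^{-1}$. The total increment is

$$\sum_{\ell=1}^6G_\ell^{-1}K_\ell G_\ell f=\Big(J-\sum_{\pi=0}^1(KR_\pi-R_\pi K)\Big)f=f,$$

by (2). $\square$

**Lemma A.2** (Erasure). *Suppose that a block $O$ of $p$ rows has $O_i=e_i$ for $i\le p$ and $O_i=0$ for $i>p$. Two hybrid layers set any disjoint block $V$ of $p$ rows to zero and change nothing else.*

*Proof.* Switch off both SSD layers. The first LSA performs $V_i\leftarrow V_i-\sum_{j\le i}\langle O_j,V_i\rangle O_j$, which clears every column with $i\ge p$. The second performs $V_i\leftarrow V_i-\sum_{j\le i}\langle O_j,O_i\rangle V_j$, which clears the columns with $i\le p$ and leaves the others alone. $\square$

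*Proof of theorem 4.1.* Put $p=2p_0+15|\mathcal B|$. The auxiliary rows are the control rows of each set in $\mathcal B$, the block $O$ of Lemma A.2, and $2p$ scratch rows that start at zero. The total width is at most $4p$.

Let $W$ consist of all rows except the scratch rows and the control rows of $B$. In particular, $W$ contains $X$. The scratch rows have room for disjoint blocks $X'$ and $W'$ of the same sizes as $X$ and $W$. Let $X''$ be the part of $W'$ corresponding to $X$. Let $\widetilde P$ act as $P$ on that part and as zero on the rest.

1. By Lemma A.1, add $X$ to $X'$ on $A$.
2. By Lemma A.1, add $W$ to $W'$ on $B$.
3. Apply one SSD layer with the given partition and score $(X'_j)^\top QX''_i$, with LSA switched off. The score vanishes unless $j\in A$ and $i\in B$. Thus $W$ becomes $W+\Delta$, where $\Delta$ vanishes outside $B$ and
$$\Delta_i=\sum_{j\in A,\ j<i,\ j\sim i}(X_j^\top QX_i)\,W_j\qquad(i\in B).$$
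Rows that vanish on $A$ do not change. Since $A\cap B=\emptyset$, these include $W'$ and the control rows of $B$. Lemma A.1 is therefore still available on $B$.
4. Subtract the current $W$ from $W'$ on $B$. Now $W'=-\Delta$.
5. Add $(I-\widetilde P)W'$ to $W$ on $B$. The net change in $W$ is now $\widetilde P\Delta$. Hence $X$ has undergone (1), and $O$ and all control rows have their initial values.
6. Clear the $2p$ scratch rows by two uses of Lemma A.2.

The number of layers is $6+6+1+6+6+4=29$. $\square$

### A.2 PROOF OF THEOREM 5.1

Put $\bar x_i=(x_i,y_i)$, $\bar x_q=(x_q,0)$ and $k_i=\eta(x_i,0)$ for $i\in[n]$. Define

$$M_i=I-\bar x_ik_i^\top,\qquad \Pi=M_1\cdots M_n .$$

With $\omega_t=(w_t,-1)$, an SGD step on example $i$ reads $\omega_t^\top=\omega_{t-1}^\top M_i$. Since $\omega_0=-e_{d+1}$,

$$F_T=-e_{d+1}^\top\,\Pi^E\,M_1\cdots M_\rho\,\bar x_q.\tag{4}$$

For any interval $[a,b]\subseteq[n]$, telescoping gives the WY form

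$$M_a\cdots M_b=I-\sum_{j=a}^b\big(M_a\cdots M_{j-1}\bar x_j\big)k_j^\top.\tag{5}$$

The data rows form three blocks $u,k,v$, each of $d+1$ rows. The block $u$ is the prompt, and $k,v$ start at zero. Let $n'=\min\{n,T\}$, so that $\rho\le n'$. The family $\mathcal B$ consists of the sets used below. There are at most $2\lceil\log_2n'\rceil+3$ of them, so the width is $O(d+\log n)$.

**Initialization (12 layers).** By Lemma A.1, write $k_i=\eta(x_i,0)$ for $i\in[n]$, and then $v_N=\bar x_q$. We still have $k_N=0$ and $v_i=0$ for $i<N$.

**Doubling ($29\lceil\log_2n'\rceil$ layers).** We maintain a partition of $[n']$ into intervals such that

$$u_i=M_a\cdots M_{i-1}\bar x_i\quad\text{whenever $i$ lies in the interval starting at $a$.}\tag{6}$$

This holds initially for the partition into singletons. In each round, merge consecutive intervals in pairs, leaving an unpaired last interval alone. Let $A$ be the union of the left members of the pairs, and $B$ the union of the right members.

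Apply theorem 4.1 to the merged partition, extended by singletons to $[N]$. Use score $\langle k_j,u_i\rangle$ and write the value $-u_j$ to $u$. If $i$ lies in a right member whose left partner is $[a,b]$, then (5) and (6) show that the update is

$$u_i\leftarrow u_i-\sum_{j=a}^b\langle k_j,u_i\rangle u_j=M_a\cdots M_b\,u_i .$$

So (6) holds for the merged partition. After $\lceil\log_2n'\rceil$ rounds one interval remains, and (5) gives

$$M_1\cdots M_b=I-\sum_{j\le b}u_jk_j^\top\qquad(0\le b\le n').\tag{7}$$

**The incomplete pass (29 layers).** Apply theorem 4.1 with a single interval, $A=[\rho]$ and $B=\{N\}$. Use score $\langle k_j,v_i\rangle$ and write $-u_j$ to $v$. By (7), now $v_N=M_1\cdots M_\rho\bar x_q$.

**The complete passes ($E$ layers).** If $E\ge1$, then $n'=n$. With SSD switched off, apply $E$ times the LSA layer

$$v_i\leftarrow v_i-\sum_{j\le i}\langle k_j,v_i\rangle u_j .$$

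The columns $v_i$ with $i<N$ stay zero. Since $k_N=0$, equation (7) shows that each layer multiplies $v_N$ by $\Pi$.

**Readout (6 layers).** Entry $(d+1,N)$ is still zero. By Lemma A.1, add $-e_{d+1}^\top v_N$ to it. By (4), it now equals $F_T$.

The total depth is $E+29\lceil\log_2n'\rceil+47$. $\square$

### A.3 PROOF OF THEOREM 5.2 AND REMARK 5.1

For a smooth function $f$ of $h\in\mathbb R^r$, let $f^{[j]}$ be its homogeneous Taylor term of degree $j$ at $0$. A cubic form is *singular* if its gradient vanishes at some nonzero point of $\mathbb C^r$. We use two classical facts.

- Fewer than $r$ homogeneous polynomials of positive degree in $r$ variables have a common nonzero complex zero.
- There is a polynomial $\operatorname{Disc}$ in the coefficients of a cubic form that vanishes exactly on the singular forms. It is the resultant of the partial derivatives (Gelfand et al., 1994, Chapter 13).

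**Lemma A.3** (Few scores give a singular cubic). *Let $\zeta_0$ be a vector, of any dimension, that is affine in $h\in\mathbb R^r$. For finitely many steps, let*
$$\zeta_\ell=\Psi_\ell(s_\ell)\,\zeta_{\ell-1},$$
*where $\Psi_\ell$ is a smooth matrix-valued function and $s_\ell$ is a tuple of scalars, each a polynomial of degree at most two in $\zeta_{\ell-1}$. Let $m$ be the total number of scalars, and let $f$ be an affine function of the last vector. If $4m<r$, then $f^{[3]}$ is singular.*

*Proof.* List the scalars, as functions of $h$, as $\sigma_1,\dots,\sigma_m$. Let $\mathcal I\subseteq\mathbb R[h]$ be the ideal generated by all $\sigma_\nu^{[1]}$ and $\sigma_\nu^{[2]}$. We show by induction that the entries of $\zeta_\ell^{[2]}$ and $\zeta_\ell^{[3]}$ lie in $\mathcal I$. For $\ell=0$ they are zero.

Assume the claim for $\zeta=\zeta_{\ell-1}$, and let $\sigma$ belong to $s_\ell$. Since $\sigma$ has degree at most two in $\zeta$, each term of $\sigma^{[3]}$ contains an entry of $\zeta^{[2]}$ or $\zeta^{[3]}$. Hence $\sigma^{[1]},\sigma^{[2]},\sigma^{[3]}$ all lie in $\mathcal I$. Expand $\Psi=\Psi_\ell(s_\ell(h))$ around $s_\ell(0)$. Each term of $\Psi^{[1]},\Psi^{[2]},\Psi^{[3]}$ contains one of these forms, so their entries lie in $\mathcal I$ too. For $j=2,3$, it follows that

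$$\zeta_\ell^{[j]}=\Psi^{[0]}\zeta^{[j]}+\sum_{i=1}^j\Psi^{[i]}\zeta^{[j-i]}$$

has entries in $\mathcal I$. This completes the induction.

Thus $f^{[3]}\in\mathcal I$. The generators are homogeneous, so

$$f^{[3]}=\sum_{\nu=1}^m\big(\sigma_\nu^{[1]}q_\nu+\sigma_\nu^{[2]}l_\nu\big)$$

for quadratic forms $q_\nu$ and linear forms $l_\nu$. The $4m<r$ forms on the right have a common nonzero complex zero. By the product rule, the gradient of $f^{[3]}$ vanishes there. $\square$

**Lemma A.4** (SGD has a nonsingular cubic). *Suppose $r=\min\{E-1,d-1,n-2\}\ge1$. There is a family of prompts, affine in $h\in\mathbb R^r$ and contained in $\Omega$ for $\|h\|\le1/2$, such that only token $n$ depends on $h$ and $F_T^{[3]}$ is nonsingular.*

*Proof.* Work in $\mathbb R^{r+1}\subseteq\mathbb R^d$, with coordinates numbered $0,\dots,r$. For parameters $\theta=(\lambda,\alpha,\beta,\xi)\in(\mathbb C^{r+1})^3\times\mathbb C$, define

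$$\Lambda=\operatorname{diag}(\lambda),\qquad x=(\xi,h),\qquad M=I-\eta xx^\top,\qquad\Phi_\theta(h)=\alpha^\top(M\Lambda)^{E-1}M\beta .$$

Then $\operatorname{Disc}(\Phi_\theta^{[3]})$ is a polynomial in $\theta$. We first show that it is not identically zero.

Take $\xi=1$, $\beta=e_0$, $\alpha=(0,1,\dots,1)$ and $\lambda_0=0$. Let $\lambda_1,\dots,\lambda_r$ be distinct $(E-1)$-th roots of unity, which is possible because $r\le E-1$. Write $\Lambda'=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$.

The last $r$ coordinates of $M\beta$ are $-\eta h$. Since $\lambda_0=0$, if a vector has last $r$ coordinates $g$, then its image under $M\Lambda$ has last $r$ coordinates $(I-\eta hh^\top)\Lambda'g$. Therefore

$$\Phi_\theta(h)=-\eta\,\mathbf 1^\top\big[(I-\eta hh^\top)\Lambda'\big]^{E-1}h .$$

The cubic term arises by taking $-\eta hh^\top$ from exactly one factor:

$$
\begin{aligned}
\Phi_\theta^{[3]}&=\eta^2\sum_{t=1}^{E-1}\big(\mathbf 1^\top(\Lambda')^{E-1-t}h\big)\big(h^\top(\Lambda')^th\big)\\
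&=\eta^2\sum_{i,j=1}^rh_ih_j^2\sum_{t=1}^{E-1}(\lambda_j/\lambda_i)^t
=\eta^2(E-1)\sum_{i=1}^rh_i^3 .
\end{aligned}
$$

This form is nonsingular. So $\operatorname{Disc}(\Phi_\theta^{[3]})$ is a nonzero polynomial, and it cannot vanish throughout a nonempty open set of real parameters.

Next we realize such an open set by prompts. For real $\lambda_i\in(\max\{0,1-\eta\},1)$, put

$$x_{i+1}=\sqrt{(1-\lambda_i)/\eta}\;e_i\quad(0\le i\le r),\qquad x_j=0\quad(r+1<j<n),\qquad x_n=(\xi,h).$$

This uses $r+1\le n-1$. The product of the first $n-1$ matrices $I-\eta x_jx_j^\top$ is $\Lambda$. Let $C$ be the product of the first $\rho$ of them. It is diagonal, invertible and independent of $h$. Set

$$w^*=\Lambda^{-1}\beta,\qquad x_q=C^{-1}\alpha,\qquad y_j=\langle w^*,x_j\rangle .$$

A step on example $j$ multiplies $w^*-w$ by $I-\eta x_jx_j^\top$. Hence $w^*-w_T=C(M\Lambda)^Ew^*$, and

$$F_T=\langle w^*,x_q\rangle-\Phi_\theta(h).$$

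The conditions on $\lambda$, together with $|\xi|<1/2$, $\|w^*\|<1$ and $\|x_q\|<1$, define a nonempty open set of real $\theta$. On this set, the prompt lies in $\Omega$ whenever $\|h\|\le1/2$. Choose $\theta$ in it with nonzero discriminant. $\square$

*Proof of theorem 5.2.* Each sublayer (3) at most triples polynomial degree. On an affine family of prompts, the prediction $f$ of a depth-$L$ network is therefore a polynomial of degree at most $9^L$.

**The logarithmic bounds.** Let $e$ be a unit vector. Take $w^*=x_q=e$, and $x_i=se$ for all $i$, with $s\in[-1,1]$. Then

$$F_T(s)=1-(1-\eta s^2)^T$$

has degree $2T$. Its uniform distance $\epsilon_1$ from the polynomials of smaller degree is positive. Error below $\epsilon_1$ thus forces $9^L\ge2T$.

Now suppose that $\eta\le1$, $\eta T\ge4$ and the error is at most $1/4$. Put $s_0=(\eta T)^{-1/2}\le1/2$. Then $|f|\le5/4$ on $[-1,1]$, and

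$$f(s_0)-f(0)\ge1-\exp(-1)-\tfrac12>\tfrac18 .$$

Bernstein's inequality states that $|f'(s)|\le(\deg f)(1-s^2)^{-1/2}\max_{[-1,1]}|f|$. It gives $|f'|\le\frac32\,9^L$ on $[0,1/2]$. Hence $\frac32\,9^Ls_0\ge\frac18$, that is, $9^L\ge\sqrt{\eta T}/12$.

**The cost per pass.** We may assume $r\ge1$; otherwise take $\epsilon_0=\epsilon_1$. Use the prompts of Lemma A.4. By causality, tokens $1,\dots,n-1$ are independent of $h$ at every depth.

Let $\zeta$ be the concatenation of $z_n$ and $z_{n+1}$, which is initially affine in $h$. In (3), the terms with $j<n$ are fixed linear functions of $\zeta$. Each remaining term is a fixed linear function of $\zeta$ multiplied by one of

$$z_n^\top Q_cz_n,\qquad z_n^\top Q_cz_{n+1},\qquad z_{n+1}^\top Q_cz_{n+1}.$$

Lemma A.3 therefore applies with $m=3H\cdot2L$. If $24HL<r$, then $f^{[3]}$ is singular and $\deg f\le9^r$.

Consider the finite-dimensional space of polynomials in $h$ of degree at most $\max\{9^r,2E\}$, with the uniform norm on $\|h\|\le1/2$. The polynomials with singular cubic term form a closed subset, because they are the zeros of $g\mapsto\operatorname{Disc}(g^{[3]})$. By Lemma A.4, $F_T$ lies outside this subset, at some distance $\epsilon_2>0$ that does not depend on the network. Error below $\epsilon_2$ therefore forces $24HL\ge r$. Take $\epsilon_0=\min\{\epsilon_1,\epsilon_2\}$. $\square$

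*Proof of remark 5.1.* On the same prompts, the only gates that depend on $h$ are $a_n$ and $a_{n+1}$. Add their two affine arguments to the scalars of each SSD layer. Lemma A.3 then applies with $m=8L$. Exact computation gives $f^{[3]}=F_T^{[3]}$, which is nonsingular, so $32L\ge r$. $\square$

### A.4 PROOF OF THEOREM 5.4

Let $b=\lfloor\log_2E\rfloor$. Divide the blank tokens into consecutive groups $B_0,\dots,B_b$ of size $d+1$. Use the blocks $u,k,v$ of section A.2. At the $\nu$-th token of each group, let the padding initialize $k_i=v_i=e_\nu$.

Run the initialization, doubling and incomplete pass of section A.2, with $N$ denoting the position of the query. These stages leave the blank tokens unchanged. Next, apply theorem 4.1 with $A=[n]$ and $B=B_0\cup\dots\cup B_b$, using score $\langle k_j,v_i\rangle$ and writing $-u_j$ to $v$. Here and below the partition has a single interval. By (7), every blank token now has $v_i=\Pi k_i$.

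For $c=0,\dots,b$, suppose that $v_i=\Pi^{2^c}k_i$ on $B_c\cup\dots\cup B_b$. The keys in $B_c$ form the standard basis, so

$$I+\sum_{j\in B_c}(v_j-k_j)k_j^\top=\Pi^{2^c}.$$

Apply theorem 4.1 with $A=B_c$, using score $\langle k_j,v_i\rangle$ and writing $v_j-k_j$ to $v$. The targets are all later groups, together with the query if binary digit $c$ of $E$ equals one. This multiplies $v_i$ by $\Pi^{2^c}$ at each target, which establishes the hypothesis for $c+1$.

After the last round, $v_N=\Pi^EM_1\cdots M_\rho\bar x_q$, and the readout gives $F_T$ by (4). We have used $O(\log 2T)$ blocks of constant depth and $O(\log 2T)$ sets in $\mathcal B$, which gives the stated depth and width.

For the lower bound, blank tokens enter the input as constants. The degree argument of section A.3 therefore applies unchanged and gives $9^L\ge2T$. $\square$
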